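# The Optimal Tradeoff between Nominal and Compromised Efficiency in Submodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study submodular maximization games with $n$ agents, at most $m$ actions per agent, and communication failures that agents cannot detect. All agents follow one learning rule, which treats action labels symmetrically and may depend on $n$, $m$, and the optimal value, but not otherwise on the game. For large fixed $m$, we show that every memoryless rule based on marginal contributions faces a sharp dichotomy. If its nominal guarantee exceeds $1/2+\varepsilon$, then its guarantee with blind agents is $O(\log n/n)$, an order that log-linear learning attains. As $n$ and then $m$ grow, the best nominal guarantee compatible with a blind guarantee of $\rho/m$, for fixed $\rho\in(0,1]$, tends to $(1-\rho)/(2-\rho)$. We then extend the obstruction to rules that restart their memory at random and, with a larger constant and partial failures, to every local utility design. In contrast, one very slowly changing private bit removes the obstruction and attains the optimal tradeoff among all rules as $n\to\infty$.

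## 1. Introduction

Game-theoretic control coordinates a multiagent system by giving each agent a utility function and a learning rule. For submodular objectives and marginal-contribution utilities, every Nash equilibrium attains half of the optimal value (Vetta, 2002). Log-linear learning does better in the long run, and approaches the optimum at low temperature (Blume, 1993; Marden and Shamma, 2012).

Both guarantees require *nominal* communication, in which agents observe one another. If all agents are *blind*, equilibria may attain only $1/n$ of the optimum (Grimsman et al., 2020). Even seemingly inconsequential failures can mislead log-linear learning (Brown et al., 2017). Recent work designs utilities or networks for limited communication (Singh and Brown, 2026a; Collins et al., 2026), and studies other forms of noise in two-agent games (Singh and Brown, 2026b).

The closest work is Hill et al. (2026), who ask whether a single randomization guideline can serve both communication settings. For each singleton set cover game, they find a temperature with near-optimal nominal efficiency and positive blind efficiency. Using growing action sets, they also show that no choice of temperature keeps blind efficiency uniformly away from zero. However, temperature is only one way to randomize, and long-run outcomes are known to depend on the form of the noise (Bergin and Lipman, 1996). This leaves the following question:

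*Which pairs of nominal and compromised guarantees can a single learning rule achieve, and what must an agent remember to achieve them?*

We address this question for rules that are fixed before the game is known. The number of actions $m$ stays fixed as the team grows.

Theorem 3.1 gives the answer when memory is unrestricted. The optimal tradeoff is a line, and a rule with one slowly changing bit attains it.

Theorem 4.3, our main result, gives the answer for memoryless rules based on marginal contributions when $m$ is large. These rules include logit, probit, power-law, and uniform noise. Requiring a blind guarantee of even $C\ln n/n$ reduces the best nominal guarantee from nearly $1$ to about $1/2$. The entire advantage of log-linear learning over the price of anarchy is lost.

| Rules | Blind guarantee | Best nominal guarantee |
|---|---|---|
| Memoryless | $o(\log n/n)$ | $1$ |
| Memoryless | $\omega(\log n/n)$, but $o(1)$ | $1/2$ |
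| Memoryless | $\rho/m$ | $(1-\rho)/(2-\rho)$ |
| One slow bit, or unlimited memory | $\rho/m$ | $1-\rho$ |

*Table 1. Marginal-contribution rules as $n\to\infty$ and then $m\to\infty$, with $\rho\in(0,1]$ fixed.*

Theorem 5.1 shows that short-lived memory does not remove the threshold $1/2$. It also shows that, if partial failures must be tolerated, no local utility design with such memory guarantees more than about $0.82$ nominally.

The games behind Theorems 4.3 and 5.1 are submodular but are not singleton set cover games. Theorem 3.1 is tight already in the singleton class. Our constructions hide good actions inside a locally symmetric objective, an idea from value-query lower bounds (Mirrokni et al., 2008; Vondrák, 2013). The additional step here is to show that robustness forces one agent to keep returning many others to the symmetric region.

## 2. Model

### 2.1 Submodular Maximization Games

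Let $n\ge3$ and $m\ge2$. Agents $i\in N=\{1,\dots,n\}$ have disjoint action sets $\mathcal A_i$ with $|\mathcal A_i|\le m$. The objective $W$ is a nondecreasing submodular function on subsets of $\bigcup_i\mathcal A_i$, with $W(\emptyset)=0$. Write $W(S\mid Z)=W(S\cup Z)-W(Z)$, and identify a profile $a$ with its set of actions.

Let $a^*$ denote an optimal profile. The class $\mathcal G_{n,m}$ consists of these games, scaled so that $W(a^*)=n$. In a *set cover game*, each action covers a set of valued resources and $W$ is the total value covered. The game is *singleton* if each action covers one resource.

### 2.2 Communication and Views

A network specifies the set $N_i\subseteq N\setminus\{i\}$ that agent $i$ observes. In the nominal network $N_i=N\setminus\{i\}$ for all $i$, and in the blind network $N_i=\emptyset$ for all $i$. An agent receives one of two views.

1. The *marginal view* is the vector of marginal-contribution utilities $u_i(r)=W(r\mid a_{N_i})$, for $r\in\mathcal A_i$.
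2. The *local view* is the table $W(S\mid Z)$, for $S\subseteq\mathcal A_i$ and $Z\subseteq a_{N_i}$. Observed actions are unlabeled, and those that never affect an entry are deleted.

By a local utility design we mean any function of the local view. In set cover games, this includes equal sharing and the distribution rules of Gairing (2009). In either view, an unobserved agent looks the same as an irrelevant one.

### 2.3 Learning Rules

Agents revise at the times of independent rate-one Poisson clocks. This is the continuous-time form of choosing a uniformly random agent at each step. All agents use the same rule $\sigma$, which may depend on $n$ and $m$, with private randomness.

A rule has *horizon* $T\in[1,\infty]$ if it takes the following form. At its first revision, and independently with probability $1/T$ at each later one, the agent *restarts*: it erases its memory and numbers its actions in a fresh uniformly random order. At every revision, it chooses by an arbitrary randomized function of its views and choices since the last restart, including the current view.

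A rule is *memoryless* if $T=1$. Equivalently, it is any map from views to action distributions that commutes with relabeling the actions. For example, log-linear learning chooses $r$ with probability proportional to $e^{u_i(r)/\tau}$.

Larger horizons allow dependence on the current action. Binary log-linear learning ends a revision at each best response with probability at least $1/(2m)$, whatever the current action. It can therefore be written with horizon $2m$.

### 2.4 Performance Guarantees

The efficiency of $\sigma$ is $\liminf_{t\to\infty}E[W(a(t))]/n$. Its infimum over $\mathcal G_{n,m}$ and over initial profiles is denoted by

- $\mathrm{Nom}(\sigma)$ for the nominal network;
- $\mathrm{Blind}(\sigma)$ for the blind network;
- $\mathrm{Rob}(\sigma)$ when the infimum also runs over all networks.

Thus $\mathrm{Rob}(\sigma)\le\mathrm{Blind}(\sigma)$. None of our upper bounds relies on a bad initial profile.

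We use two elementary lemmas. The first is a standard sampling bound (cf. Feige et al., 2011).

**Lemma 2.1.** *If a random set $Q\subseteq S$ contains each element of $S$ with probability at least $p$, then $E[W(Q)]\ge pW(S)$.*

*Proof:* Enumerate $S$ as $e_1,e_2,\dots$. By submodularity, $W(Q)\ge\sum_{e_j\in Q}W(e_j\mid e_1,\dots,e_{j-1})$. Take expectations. ∎

**Lemma 2.2.** *Let a game have objective $W'$, optimal value $V\le n$, fewer than $V$ agents, and at most $m$ actions per agent. If these agents follow $\sigma$ under nominal communication, then*
$$\mathrm{Nom}(\sigma)\le\limsup_{t\to\infty}\frac{E[W'(a(t))]}{V}+\frac Vn .$$

*Proof:* Take the sum of $\lfloor n/V\rfloor$ disjoint copies. Add single-action agents with private values totaling less than $V$, so that the game lies in $\mathcal G_{n,m}$. No agent's view changes. ∎

We also use the entropy bound for the softmax distribution. If $x$ is drawn from $\ell$ alternatives with probability proportional to $e^{f(x)/\tau}$, then
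$$E[f(x)]\ge\max f-\tau\ln\ell. \tag{1}$$

### 2.5 Trap Games

The following games are used in Sections 4 and 5. Fix $\gamma\in(0,1/20]$, $p\in[3\gamma,1]$, and integers $M\ge4/\gamma$ and $4/\gamma\le k\le m$.

A *trap* has one *leader* and at most $m$ groups of $M$ *followers*. The leader has a *reset* action for each group. Each follower has $m-k$ *idle* actions and $k$ *active* actions. One active action is *good*, and the others are *decoys*.

Let $g$ and $s$ count the followers of a group who play good and active actions, respectively. The group is on its *plateau* if
$$g\le\gamma M-1\qquad\text{and}\qquad s\ge(p-2\gamma)M. \tag{2}$$

**Saturation trap.** There are $m$ groups, and the leader's actions are their $m$ resets. Choose $c'\ge1$, and put $D=c'/\gamma$, $c=c'+D$, and $\beta=p-3\gamma$. On $[0,1]^2$, define
$$\phi(\xi,\zeta)=\xi+\zeta+\gamma\beta+(\xi-\gamma)(\beta-\zeta)-(\gamma-\xi)_+(\zeta-\beta)_+ .$$
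Then $\phi(0,0)=0$, $\phi(1,0)=1+\beta$, and $\phi(1,1)=1+\beta+\gamma\le2$. Moreover,
$$\phi(\xi,\zeta)=\xi+\zeta+\gamma\beta\qquad\text{if }\xi\le\gamma\text{ and }\zeta\ge\beta. \tag{3}$$

For a set $S$ of actions, let $\xi$ be the fraction of a group with its good action in $S$, and let $\zeta$ be the fraction with some decoy in $S$. The group contributes $2DM$ if its reset is in $S$, and $DM\phi(\xi,\zeta)$ otherwise. In addition, each active action has additive value $c'$. Each idle action and each reset has additive value $1$.

The function $\phi$ is continuous and piecewise bilinear, with
$$\partial_\xi\phi=\begin{cases}1+(\beta-\zeta)_+,&\xi<\gamma,\\ 1+\beta-\zeta,&\xi>\gamma,\end{cases}\qquad
\partial_\zeta\phi=\begin{cases}1+\gamma-\xi,&\zeta<\beta,\\ 1-(\xi-\gamma)_+,&\zeta>\beta.\end{cases}$$
Both derivatives are nonnegative and nonincreasing in both variables. A reset raises the group's contribution to a constant upper bound. Hence the objective is nondecreasing and submodular.

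On the plateau, each follower sees at most $\gamma M-1$ good actions and at least $\beta M$ decoys in its group. By (3), all its active actions have utility $c$, unless the leader plays the group's reset. Under that reset, they all have utility $c'$, whatever the state of the group.

**Key trap.** There is one group, with $k=m$ and $p=1$. The leader has a *key* action and a reset of additive value $1$. Put $q=1-1/M$ and $d=\lceil\gamma M\rceil$, and define
$$\psi(g)=\begin{cases}q^g,&g\le d,\\ q^d\left(1-\frac{g-d}{M}\right),&d\le g\le M,\end{cases}\qquad
h(x)=\begin{cases}x,&x\le M,\\ 2M-Mq^{x-M},&x\ge M.\end{cases}$$
Apart from the reset, a set with $g$ good actions and $b$ decoys has value $2M-M\psi(g)q^b$ if it contains the key, and $h(g+b)$ otherwise.

Without the key, a follower action has marginal value $q^{(g+b-M)_+}$. With the key, a good action has marginal value $q^{\min(g,d)+b}$ and a decoy has $\psi(g)q^b$. All three are nonincreasing in $g$ and $b$. The last two are at most $q^b\le q^{(g+b-M)_+}$, because $g\le M$. This proves submodularity.

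Bernoulli's inequality gives $\psi(g)\le q^g$. Therefore $2M-M\psi(g)q^b\ge2M-Mq^{g+b}\ge h(g+b)$, which proves monotonicity. Note that the value depends on $g$ and $b$ only through $g+b$ if the key is absent or $g\le d$.

The saturation trap with marginal views and the key trap with local views thus share the following property.

**(S)** While a group is on its plateau or the leader plays its reset, each of its followers has a view that is determined by the leader's action and is invariant under permuting that follower's active actions. While the group is on its plateau, the leader's view does not depend on which active actions the group plays. A follower's view never depends on other groups.

## 3. One Slow Bit Attains the Optimal Tradeoff

We first determine what is possible with unrestricted memory.

The *anchored rule* has parameters $\theta$, $\tau$, and $T$. At each restart, the agent becomes *anchored* with probability $\theta$ and *free* otherwise. An anchored agent draws a uniformly random action and keeps it until its next restart. A free agent uses log-linear learning. Besides its current action, the agent stores one bit. Binary internal states have been used for equilibrium selection before, for example by Marden et al. (2014).

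**Theorem 3.1.** *For all $\theta\in[0,1]$ and $\eta>0$, there are $\tau>0$ and $T<\infty$, depending only on $n,m,\eta$, such that the anchored rule satisfies*
$$\mathrm{Rob}(\sigma)\ge\frac\theta m,\qquad \mathrm{Nom}(\sigma)\ge1-(m-1)\frac\theta m-\eta .$$
*Conversely, for fixed $m$ and $n\to\infty$, every rule, with any horizon and either view, satisfies*
$$\mathrm{Nom}(\sigma)+(m-1)\,\mathrm{Blind}(\sigma)\le1+o(1),\qquad \mathrm{Blind}(\sigma)\le\frac1m+o(1).$$
*The converse holds even for singleton set cover games.*

*Proof:* We treat the two directions in turn.

*Part 1:* After its first revision, agent $i$ is anchored at $a_i^*$ with probability at least $\theta/m$, whatever it observes. Lemma 2.1 gives the bound on $\mathrm{Rob}(\sigma)$.

Now consider nominal communication, and let $\tau=\eta/(3\ln m)$. With the anchored agents held fixed, the free agents play a potential game with potential $W$. Log-linear learning then has stationary distribution proportional to $e^{W/\tau}$ (Blume, 1993).

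Suppose the free agents revise at a common rate in $[1/2,1]$. All utilities lie in $[0,n]$, so their transition probabilities over one time unit have a positive lower bound depending only on $n,m,\tau$. Hence they come within total variation distance $\eta/3$ of stationarity in some time $\Delta=\Delta(n,m,\eta)$.

Take $T\ge\max\{2,3n\Delta/\eta\}$. Once all agents have revised, no restart occurs in the next $\Delta$ time units with probability at least $1-\eta/3$, independently of the past. On that event, agents revise at rate $1-1/T$.

Let $Q$ contain $a_i^*$ whenever agent $i$ is free or anchored at $a_i^*$ at the start of this interval. The free agents can complete the anchored actions to a profile of value at least $W(Q)$. Lemma 2.1 gives $E[W(Q)]\ge(1-\theta+\theta/m)n$. Restarts, incomplete mixing, and the entropy term in (1) each cost at most $\eta n/3$. This proves the nominal bound.

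*Part 2:* Let $K=\lceil\sqrt n\rceil$, and consider a lone agent whose $m$ resources have values $K,1,\dots,1$. Let $f$ be the limit superior of its probability of covering the first resource. By Lemma 2.2,
$$\mathrm{Nom}(\sigma)\le f+1/K+K/n.$$

Next, let $n-K-m$ blind agents share the resource of value $K$ and $m-2$ unit resources. Give each one private unit resource. Complete this to a game in $\mathcal G_{n,m}$ with single-action agents of total value at most $K+m$.

Each of the $n-K-m$ agents has the lone agent's view, and its unit resources are exchangeable. Hence
$$\mathrm{Blind}(\sigma)\le\frac{1-f}{m-1}+\frac{2(K+m)}n .$$
The two displays give the first inequality. The same blind game with $K=1$ has $f=1/m$, which gives the second. ∎

Intuitively, an anchored agent deviates for so long that the others can optimize around it, so the team loses only that agent's share. The horizon in this proof is at least exponential in $n$. The next two sections show that long-lived memory is essential.

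## 4. Memoryless Rules Cannot Be Both Near-Optimal and Robust

Our main result rests on two lemmas. The first shows that robustness forces an agent to play actions that look poor.

**Lemma 4.1.** *Let $\sigma$ have finite horizon $T$, and let $K<n/2$ be a positive integer. Let $\pi(r)$ be the limiting probability of playing $r$ when the same view is shown at every revision.*

*(a) For a marginal view with entries in $[1,K]$, every action satisfies $\pi(r)\ge\mathrm{Blind}(\sigma)-3K/n$.*

*(b) For any nominal local view of the leader in a key trap with $2M\le K$, the reset $r$ satisfies $\pi(r)\ge\mathrm{Rob}(\sigma)-3K/n$.*

*In both cases, $R$ consecutive revisions with this view end at $r$ with probability at least $\pi(r)-(1-1/T)^R$, whatever the initial memory.*

*Proof:* Take $n-2K$ copies of the agent. Each copy's action $r$ has additive value $1$. The rest of the objective is a shared term of value at most $K$.

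For (a), let $u$ be the view. Give each copy of $r$ weight $u(r)-1$, and each copy of $r'\ne r$ weight $u(r')$. The shared term is the largest weight selected, and all agents are blind.

For (b), add the $M$ followers, each restricted to its action in the given view. The shared term is the key trap's objective without the reset, where the key counts as present if any copy plays it. Each copy observes only the followers.

In both cases the objective is nondecreasing and submodular, and each copy always has the given view. The optimum lies in $[n-2K,n-K]$. Add single-action agents of total private value at most $2K$ to obtain a game in $\mathcal G_{n,m}$. Its limiting expected value is at most $n\pi(r)+3K$, which proves (a) and (b).

Finally, let $\mu_j(r)$ be the probability of playing $r$ when the last restart was $j$ revisions ago. Then
$$\pi(r)=\sum_{j\ge0}\frac1T\left(1-\frac1T\right)^j\mu_j(r).$$
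After $R$ revisions, the terms with $j<R$ contribute regardless of the initial memory. The remaining terms total at most $(1-1/T)^R$. ∎

The second lemma shows that rare resets suffice to keep a group on its plateau. Define
$$(R,\Lambda)=\begin{cases}(1,\ \ln n),&T=1,\\ (\lceil T\ln n\rceil,\ T\ln^2n),&1<T<\infty.\end{cases}$$

**Lemma 4.2.** *There is $C_1=C_1(\gamma,m)\ge4/\gamma$ with the following property. Consider a trap under nominal communication with $M=\lceil C_1\Lambda\rceil\le n$. Suppose that, from any state, $R$ leader revisions with no intervening follower revision end at any given reset with probability at least $1/n$. Suppose also that one of the following holds.*

*(a) $T=1$. Whenever a group is on its plateau or the leader plays its reset, a revising follower of that group chooses its good action with probability at most $1/k$, and an active action with probability at least $p-\gamma$.*

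*(b) $k=m$, and property (S) holds.*

*Then, at every sufficiently large time, each group is off its plateau with probability at most $2\gamma$.*

*Proof:* Fix a group. We first find a long reset, and then show that its effect persists.

*Part 1:* Put $L=T\ln(8/\gamma)$. The *opening* of a time window of length $L+1$ is its first $1/(mM)$ time units. The window *succeeds* if:

1. the leader revises exactly $R$ times in the opening and never in the rest of the window;
2. no follower of the trap revises in the opening;
3. the leader ends the opening at the group's reset.

Given any past, a window succeeds with probability at least
$$\alpha=e^{-L-2}(mMR)^{-R}/n.$$
Let $H=(L+1)\lceil\ln(1/\gamma)/\alpha\rceil$. Fix $t\ge H$ and divide $[t-H,t]$ into windows. With probability at least $1-\gamma$, some window succeeds.

Condition on the first successful window, and let $t_1$ be the end of its opening. The leader holds the reset without revising throughout $(t_1,t_1+L]$. The followers' clocks and randomness after $t_1$ are independent of this conditioning.

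*Part 2:* We use Hoeffding's (1963) inequality: a sum of at most $M$ independent indicators deviates from its mean by $xM$ in a given direction with probability at most $e^{-2x^2M}$.

Call a follower *fresh* if it restarts in $(t_1,t_1+L]$, and *stale* otherwise. Followers are stale independently, each with probability at most $\gamma/8$. So, except with probability $e^{-\gamma^2M/32}$, at most $\gamma M/4$ are stale.

The *check times* are $t_1+L$ and the group's subsequent revision times up to $t$. Their expected number is at most $MH+1$. Condition on clocks and restart times for which at most $\gamma M/4$ followers are stale.

In case (a), generate each choice from an independent uniform variable $U\in[0,1]$, listing the good action first, the decoys next, and the idle actions last. Under the reset or on the plateau, a good choice requires $U\le1/k$, and $U\le p-\gamma$ forces an active choice.

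At a given check time, the latest variables of the fresh followers are independent. Recall that $1/k\le\gamma/4$. Except with probability $2e^{-\gamma^2M/8}$, both of the following hold:

- at most $\gamma M/2$ of these variables are at most $1/k$;
- at least $(p-2\gamma)M$ of them are at most $p-\gamma$.

Suppose both hold at every check time. All revisions in $(t_1,t_1+L]$ occur under the reset. Thus, at time $t_1+L$, we have $g\le3\gamma M/4\le\gamma M-1$ and $s\ge(p-2\gamma)M$. The next revision therefore occurs on the plateau. By induction, (2) holds through time $t$.

In case (b), $s=M$ always. Define a modified process from time $t_1$ by computing all views as if the group's followers were playing decoys. By (S), no view in this process depends on the numberings that those followers draw after $t_1$.

Condition on all randomness except these numberings. The number that each follower chooses at each time is then fixed. Consequently, at any check time, the fresh followers play their good actions independently with probability $1/k$. Except with probability $e^{-\gamma^2M/8}$, this gives $g\le3\gamma M/4\le\gamma M-1$.

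By (S), and because the leader does not revise in $(t_1,t_1+L]$, the real and modified processes agree up to the first check time at which (2) fails.

In either case, a union bound shows that the conditional probability of being off the plateau at time $t$ is at most
$$3(MH+1)e^{-\gamma^2M/32}. \tag{4}$$
Since $T\le M\le n$, we have
$$\ln\bigl(3(MH+1)\bigr)=O\bigl(L+R\ln(mMR)+\ln n\bigr)=O(\Lambda),$$
with constants depending only on $\gamma$ and $m$. Thus (4) is at most $\gamma$ when $C_1$ is large enough. ∎

We can now state the tradeoff for memoryless rules.

**Theorem 4.3.** *For every $\varepsilon>0$ there is $m_0$ such that each $m\ge m_0$ admits a constant $C$ with the following property. For all $n$, every memoryless rule with the marginal view and $\mathrm{Blind}(\sigma)\ge C\ln n/n$ satisfies*
$$\mathrm{Nom}(\sigma)\le\frac{1-\rho}{2-\rho}+\varepsilon\le\frac12+\varepsilon,\qquad \rho=\min\{1,\ m\,\mathrm{Blind}(\sigma)\}. \tag{5}$$
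*Both the curve and the order $\ln n/n$ are tight. For every $m\ge2$:*

*(i) For $\rho\in(0,1]$, the rule that chooses uniformly with probability $\rho$ and best responds otherwise satisfies $\mathrm{Rob}(\sigma)\ge\rho/m$ and $\mathrm{Nom}(\sigma)\ge(1-\rho)/(2-\rho)$.*

*(ii) For $\eta\in(0,1]$ and $n\ge m^4$, log-linear learning with $\tau=\eta/\ln m$ satisfies $\mathrm{Nom}(\sigma)\ge1-\eta$ and $\mathrm{Rob}(\sigma)\ge\tau\ln n/(8n)$.*

*Proof:* Parts 1 and 2 prove (5). Parts 3 and 4 prove (i) and (ii).

*Part 1:* Let $\gamma=\min\{\varepsilon/14,1/20\}$, $k=\lceil4/\gamma\rceil$, and $m_0=\lceil k/\gamma\rceil$. Consider the view with $k$ entries equal to $x$ and $m-k$ entries equal to $1$. Let $P(x)$ be the probability that $\sigma$ chooses one of the first $k$ actions.

Put $c_j=(1+1/\gamma)^j$. Since $P$ takes values in $[0,1]$, some $0\le j<\lceil1/\gamma\rceil$ satisfies $P(c_{j+1})\le P(c_j)+\gamma$. Set
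$$c'=c_j,\qquad c=c_{j+1},\qquad p=P(c).$$
Then $P(c')\ge p-\gamma$, and $c$ is bounded in terms of $\gamma$ alone.

Let $M=\lceil C_1\Lambda\rceil$ and $K=\lceil3cmM\rceil$, so that $K=O(\Lambda)$. Since $C\Lambda/n\le\mathrm{Blind}(\sigma)\le1$, a sufficiently large $C$ ensures
$$\mathrm{Blind}(\sigma)\ge\frac{3K+2}{n},\qquad \frac Kn\le\frac{\gamma}{3m}. \tag{6}$$

By Lemma 4.1(a), at any view with entries in $[1,K]$, each action has probability at least $y=\mathrm{Blind}(\sigma)-3K/n$. In particular, $y\le1/m$ and
$$p\le1-(m-k)y\le1-my+\gamma\le1-\rho+2\gamma. \tag{7}$$

Suppose $p<3\gamma$. Apply Lemma 2.2 to a lone agent with $k$ actions of value $c$ and $m-k$ of value $1$. This gives $\mathrm{Nom}(\sigma)\le p+1/c+c/n\le5\gamma$, which implies (5). We may therefore assume $p\ge3\gamma$.

*Part 2:* Consider the saturation trap with these parameters. All utilities lie in $[1,K]$, so by (6) the leader chooses each reset with probability at least $2/n$. On the plateau or under the reset, a follower's active actions are equally likely and have total probability $P(c)$ or $P(c')$. Hence Lemma 4.2(a) applies.

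The profile is a finite continuous-time Markov chain, so its law converges to a stationary distribution. In stationarity, the probability that a follower is active equals the expected probability that its current view produces an active choice. That probability is $p$ unless its group is off the plateau or being reset. Exactly one group is being reset at any time. Indexing groups by $j$, we obtain
$$\sum_{j=1}^m\frac{E[s_j]}M\le m(p+2\gamma)+1.$$

By (3), $\phi\le s_j/M+\gamma$ on the plateau, and $\phi\le2$ everywhere. The leader's reset adds at most $2DM$. The additive values total at most $c'mM+1\le2\gamma DmM$. Therefore
$$E[W]\le DM\bigl(m(p+9\gamma)+3\bigr)\le mDM(\beta+13\gamma). \tag{8}$$

The trap's optimal value $V$ is at most $K$. If every follower plays its good action, the value is at least $mDM(1+\beta)$, which exceeds the number of agents. Lemma 2.2 and (6) give
$$\mathrm{Nom}(\sigma)\le\frac{\beta}{1+\beta}+14\gamma. \tag{9}$$
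By (7), $\beta=p-3\gamma\le1-\rho$. This proves (5).

*Part 3:* Under the rule in (i), every revision selects $a_i^*$ with probability at least $\rho/m$. Lemma 2.1 gives the bound on $\mathrm{Rob}(\sigma)$.

Under nominal communication, submodularity gives the usual price of anarchy inequalities (Vetta, 2002):
$$\sum_iu_i(a_i)\le W(a),\qquad \sum_iu_i(a_i^*)\ge n-W(a).$$
In stationarity the expected drift of $W$ is zero. So $\sum_iE[u_i(a_i)]$ equals the total expected utility of fresh choices, which is at least $(1-\rho)\sum_iE[u_i(a_i^*)]$. Hence $E[W]\ge(1-\rho)(n-E[W])$, as required.

*Part 4:* The nominal bound in (ii) is (1), applied to at most $m^n$ profiles. For the other bound, fix a network and let $B$ be the largest value of a single action.

If $B\le(\tau/2)\ln n$, every revision chooses each action with probability at least $1/(m\sqrt n)\ge n^{-3/4}$. Since $\tau<2$ and $\ln n\le4n^{1/4}$, this is at least $\tau\ln n/(8n)$. Apply Lemma 2.1.

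Otherwise, let agent $i$ own an action of value $B$. By (1) and monotonicity, the expected objective just after $i$ revises is at least $B-\tau\ln m\ge(\tau/4)\ln n$, whatever the previous state.

If its last revision was $z$ time units ago, each other agent has not revised since with probability $e^{-z}$, independently of the profile at that revision. In the long run $z$ is exponential with mean $1$, so $E[e^{-z}]=1/2$. Lemma 2.1 gives a limiting expected value of at least $(\tau/8)\ln n$. ∎

Intuitively, followers on the plateau cannot tell good actions from decoys, so a group needs time exponential in $M$ to escape. One choice by the leader sends it back. Log-linear learning succeeds because it makes that choice exponentially rarely. A robust rule cannot, because a blind agent with the same view may be looking at its only useful action.

For natural rules, the threshold $1/2$ already appears in set cover games. Call a memoryless rule *order-respecting* if an action with higher utility never has lower probability.

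**Corollary 4.4.** *For order-respecting memoryless rules with the marginal view, and $m\ge m_0$, the implication*
$$\mathrm{Blind}(\sigma)\ge C\ln n/n\ \Longrightarrow\ \mathrm{Nom}(\sigma)\le1/2+\varepsilon$$
*holds even when both guarantees are taken over set cover games only.*

*Proof:* The game in Lemma 4.1(a) is a set cover game, since a maximum of weights is the value covered by nested sets.

In the saturation trap, take $k=m$ and $p=c'=1$, and replace each group's contribution as follows. There is an $M\times M$ grid of resources of value $D/M$. Follower $j$'s good action covers row $j$ and a separate resource of value $(1-2\gamma)D$. Its decoys cover column $j$. The reset covers all of these resources. This replaces $\phi$ by $\xi+\zeta-\xi\zeta+(1-2\gamma)\xi$.

On the plateau, a good action has utility at most $1+(1-\gamma)D$, and each decoy has at least that utility, unless the group is being reset. Under the reset, all of a follower's utilities are equal. In both cases the good action has probability at most $1/m$, so Lemma 4.2(a) applies.

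The new $\phi$ is at most $1+\gamma$ on the plateau and at most $2$ everywhere, and $\phi(1,0)=2-2\gamma\ge1+\beta$. Thus (8) and (9) hold with $\beta=1-3\gamma$. ∎

## 5. Short Memory and Utility Design Do Not Restore Optimality

An operator could try to escape Theorem 4.3 by adding inertia, using recent history, or changing the utility function. The next theorem limits all three options.

**Theorem 5.1.** *For every $\varepsilon>0$ there is $m_0$ such that each $m\ge m_0$ admits a constant $C$ with the following property. For all $n$ and every rule $\sigma$ with finite horizon $T$:*

*(a) If $\sigma$ uses the marginal view and $\mathrm{Blind}(\sigma)\ge CT\ln^2n/n$, then $\mathrm{Nom}(\sigma)\le\frac12+\varepsilon$.*

*(b) If $\sigma$ uses the local view and $\mathrm{Rob}(\sigma)\ge CT\ln^2n/n$, then $\mathrm{Nom}(\sigma)\le1-\frac1{2e}+\varepsilon$.*

*Proof:* Choose $\gamma$ and $m_0$ as in Theorem 4.3. Take $k=m$, $p=c'=1$, $M=\lceil C_1\Lambda\rceil$, and $K=\lceil3(1+1/\gamma)mM\rceil$. For large $C$, (6) holds, with $\mathrm{Rob}$ in place of $\mathrm{Blind}$ in case (b).

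Use the saturation trap for (a) and the key trap for (b). The leader's view is constant while no follower revises, and $(1-1/T)^R\le1/n$. Lemma 4.1 therefore gives the reset probability required by Lemma 4.2. Both traps satisfy (S), so each group is off its plateau with probability at most $2\gamma$ at all large times.

*Part 1:* In the saturation trap, $s_j=M$ always. Hence (8) holds at all large times with $\beta=1-3\gamma$, without any stationarity argument. Then (9) proves (a).

*Part 2:* In the key trap, the key together with all good actions has value $2M-q^dd\ge(2-2\gamma)M$. On the plateau, the value is $2M-Mq^M$ if the leader plays the key, and $M+1$ otherwise. Since $q^{M-1}\ge1/e$, both are at most $(2-1/e+\gamma)M$. By Lemma 2.2,
$$\mathrm{Nom}(\sigma)\le\frac{2-1/e+\gamma}{2-2\gamma}+2\gamma+\frac Kn\le1-\frac1{2e}+6\gamma .$$
This proves (b). ∎

Intuitively, followers survive a reset only by remembering their good actions throughout it. For large fixed $m$, a marginal-contribution rule with a constant blind guarantee and a nominal guarantee above $1/2+\varepsilon$ must have horizon $\Omega(n/\log^2n)$.

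## 6. Conclusion

We determined the asymptotically optimal tradeoff between nominal and compromised efficiency for game-independent learning rules with unrestricted memory. For large action sets, we also determined it for memoryless rules based on marginal contributions. Among those memoryless rules that beat the price of anarchy by a fixed margin, log-linear learning is already as robust as possible, up to a factor independent of $n$. Changing the noise therefore cannot give a constant guarantee, while one slowly changing bit can.

Three questions remain open. We do not know the sharp constant in Theorem 5.1(b), whether a polynomial horizon suffices for the tradeoff of Theorem 3.1, or the memoryless tradeoff within singleton set cover games.
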